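# When Covariates Can Replace Faithfulness: A Sharp Threshold for Testing Identification under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber and Kueck (2022) test selection on observables and instrument validity jointly, by checking that the instrument does not predict the outcome given the treatment and the covariates. They assume that violations of the two conditions do not cancel, and argue that cancellation at every covariate value is implausible. This study determines how far that argument reaches in a model with a binary treatment, a conditionally randomized binary instrument, $k$ continuous covariates and a confounder that enters linearly. The effects of the confounder and the direct effect of the instrument are functions of the covariates. They have independent periodic Gaussian process priors of smoothness $\beta$ and $\nu$, truncated for the confounder, so selection on observables fails with prior probability one. Conditional on a population mean squared violation of at most $\varepsilon^2$, the confounding bias vanishes in probability as $\varepsilon\to0$ if and only if $\beta\le\nu+k/2$. We obtain matching upper and lower bounds for the bias at a random covariate value, for all $\beta$, $\nu$ and $k$. Above the threshold, no symmetric convex restriction on the violation removes the bias.

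## 1 Introduction

Treatment evaluation in observational data commonly rests on selection on observables. Huber and Kueck (2022), henceforth HK, propose to test this assumption with a suspected instrument $Z$. If $Z$ is mean independent of the outcome $Y$ given the treatment $D$ and covariates $X$, they conclude that the treatment is unconfounded and the instrument valid. The conclusion requires faithfulness, because a direct effect of $Z$ on $Y$ could offset the association that a confounder creates once we condition on $D$. HK defend faithfulness on the ground that the offset would have to occur at every value of $X$, which they regard as peculiar to special parametric models.

This defense is incomplete. Cancellation at every covariate value is a strong restriction, but so is the absence of confounding at every covariate value. Moreover, data can at best show that the violation of the testable condition is small. What matters is whether a small violation is typically due to small confounding or to near cancellation.

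In this paper, we answer that question in a model whose coefficients are random functions of $k$ continuous covariates. The prior puts no mass on unconfounded models, and we impose no restriction on cancellation. Let $\beta$ be the smoothness of the confounder's effects and $\nu$ that of the instrument's direct effect. We condition on the population value of HK's squared-difference criterion being at most $\varepsilon^2$. If $\beta\le\nu+k/2$, both of HK's identifying conditions hold in the limit as $\varepsilon\to0$. If $\beta>\nu+k/2$, the bias of the average treatment effect (ATE) stays bounded away from zero in probability.

We also find the exact order of the conditional bias when the confounder's effects on treatment and outcome are equally smooth. For $\beta\le\nu/2$ it is $\varepsilon$, as if the exclusion restriction were known to hold. It then passes through a range of other powers of $\varepsilon$ and is logarithmic at the threshold. Finally, whenever direct effects are allowed, a criterion based on a fixed finite set of average violations fails to remove the bias, whatever the smoothness.

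Our study relates to three strands of the literature. The first uses the same conditional independence to test unconfoundedness or select covariates, see Entner, Hoyer and Spirtes (2013), de Luna and Johansson (2014) and Apfel et al. (2024). These papers assume faithfulness or a valid instrument.

The second examines faithfulness itself. Exact violations are atypical, both in parametric models (Meek, 1995) and in nonparametric ones (Boeken, Forré and Mooij, 2024). Near violations rule out uniform consistency (Robins et al., 2003) and can produce arbitrarily large errors (Cornia and Mooij, 2014). Uhler et al. (2013) and Lin et al. (2014) study their volume in linear Gaussian models. Closest to our question are Silva and Evans (2016), who bound the effect under limited violations, and Bucur, Claassen and Heskes (2017), who replace faithfulness by a prior without point masses. In the finite-dimensional model of the latter, the posterior of the effect remains nondegenerate in the limit. We show that continuous covariates can make the bias vanish without point masses, and we locate the threshold.

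The third strand detects confounding from the independence of causal mechanisms, see Janzing and Schölkopf (2018) and Karlsson and Krijthe (2023). Our prior shares that premise, but we analyze HK's criterion. The mechanism behind our positive result is akin to the one by which Simon (1983) shows that the potential $x^2y^2$ confines a quantum particle although it vanishes on both axes. Comparing prior probabilities to obtain lower bounds follows Castillo (2008).

Section 2 sets out the assumptions. Section 3 gives the threshold and Section 4 the rates. Section 5 considers other criteria, and Section 6 concludes. All proofs are in Appendix A.

## 2 Assumptions and the Testable Condition

The treatment $D$ and the instrument $Z$ are binary, and $X$ takes values in $[0,1]^k$, $k\ge1$. Functions of $X$ described as continuous or smooth are understood to be periodic. We write $Y(d,z)$ for the potential outcomes, $Y(d)=Y(d,Z)$ and $Y=Y(D)$. The unobserved confounder $U$ takes values in $\mathbb R^s$, for any fixed $s\ge1$.

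**Assumption 1 (Causal structure).** *$U$ is bounded and independent of $(X,Z)$, with mean zero and identity covariance. Each $Y(d,z)$ is independent of $(D,Z)$ given $(X,U)$, and*
$$\Pr(D=1\mid Z=z,X=x,U=u)=p_z(x)+a_z(x)'u,$$
$$E[Y(d,z)\mid X=x,U=u]=g_d(x)+\gamma_d(x)z+b_d(x)'u .$$

Assumption 1 lets the confounder affect the treatment through $a=(a_0,a_1)$ and the outcome through $b=(b_0,b_1)$. The instrument is as good as randomly assigned, but has the direct effect $\gamma=(\gamma_0,\gamma_1)$. These are the two kinds of violation in HK's simulations. The integrable functions $g_d$ are unrestricted.

**Assumption 2 (Common support and first stage).** *The law of $(X,Z,D)$ is fixed. The density of $X$ is bounded away from zero and infinity, and $\Pr(Z=1\mid X)$ is bounded away from zero and one. The functions $p_0,p_1$ are infinitely differentiable with values in $(0,1)$, and $p_0(x)\ne p_1(x)$ for all $x$.*

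Since $p_z(x)=\Pr(D=1\mid Z=z,X=x)$, Assumption 2 concerns observed variables only.

Let $\mu(z,d,x)=E[Y\mid Z=z,D=d,X=x]$. Given $(Z,X)=(z,x)$, the mean of $U$ is $a_z/p_z$ among the treated and $-a_z/(1-p_z)$ among the untreated. The violation $\Delta_d(x)=\mu(1,d,x)-\mu(0,d,x)$ of HK's condition is therefore
$$\Delta_d=\gamma_d+h_d,\qquad h_d=b_d'r_d,\qquad r_1=\frac{a_1}{p_1}-\frac{a_0}{p_0},\qquad r_0=\frac{a_0}{1-p_0}-\frac{a_1}{1-p_1}.\tag{2.1}$$
HK's squared-difference test estimates
$$\theta=E[\Delta_D(X)^2].$$
The bias of the conditional treatment contrast is
$$B(z,x)=\mu(z,1,x)-\mu(z,0,x)-E[Y(1,z)-Y(0,z)\mid X=x]=a_z'\Big(\frac{b_1}{p_z}+\frac{b_0}{1-p_z}\Big).\tag{2.2}$$
Its mean $\bar B=E[B(Z,X)]$ is the bias of the ATE estimand that controls for $(X,Z)$. Controlling for $X$ alone changes this estimand by at most a constant times $\sqrt\theta$.

We now specify the prior. For $j\in\mathbb Z^k$, put $\langle j\rangle=\max(1,|j|_\infty)$ and $e_j(x)=\cos(2\pi j'x)+\sin(2\pi j'x)$. A *Gaussian field of smoothness $\sigma>0$* is a series $\sum_j\xi_je_j$ with independent centered normal coefficients such that
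$$\operatorname{Var}\xi_j=\operatorname{Var}\xi_{-j}\asymp\langle j\rangle^{-2\sigma-k}.$$
Here $\asymp$ means that the ratio lies between two positive constants. Such fields are stationary and continuous. Periodic Matérn processes are examples.

**Assumption 3 (Independent mechanisms).** *Under the prior $\Pi$, all components of $a$, $b$ and $\gamma$ are independent.*

1. *The components of $a$ and $b$ are Gaussian fields of smoothness $\beta_a$ and $\beta_b$, each conditioned on a fixed positive bound for its supremum norm. The bounds for $a$ keep all treatment probabilities in $(0,1)$.*
2. *The components of $\gamma$ are Gaussian fields of smoothness $\nu$. We also allow $\gamma=0$, which we denote by $\nu=\infty$.*

We write $\beta=\min(\beta_a,\beta_b)$. Under Assumption 3 the treatment is almost surely confounded. Unless $\nu=\infty$, the instrument is almost surely invalid as well. The symbol $E$ refers to the population, so $\theta$ and $\bar B$ are random under $\Pi$.

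## 3 Approximate Identification

HK's Theorem 2 states that, under faithfulness, $\theta=0$ implies that $Y(d)$ is mean independent of $D$ and of $Z$ given $X$. This conclusion is equivalent to $\rho=0$, where
$$\rho=\sum_{d=0,1}E\Big[\big(E[Y(d)\mid D,X]-E[Y(d)\mid X]\big)^2+\big(E[Y(d)\mid Z,X]-E[Y(d)\mid X]\big)^2\Big].$$
Theorem 1 determines when a small $\theta$ makes a small $\rho$ probable. It is proved in Appendix A.2.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $\beta\le\nu+k/2$, then for every $t>0$,*
$$\lim_{\varepsilon\downarrow0}\ \Pi\big(\rho+E|B(Z,X)|>t\ \big|\ \theta\le\varepsilon^2\big)=0 .$$

*(b) If $\beta>\nu+k/2$, then*
$$\lim_{t\downarrow0}\ \sup_{\varepsilon>0}\ \Pi\big(|\bar B|\le t\ \big|\ \theta\le\varepsilon^2\big)=0 .$$

Because $|\bar B|$ is at most a constant times $\sqrt\rho+\sqrt\theta$, the quantity $\rho$ does not vanish in case (b) either.

The intuition is as follows. Take $\beta_b=\beta$ and fix $a$. Confounding then inflates the variance of the violation at a high frequency $j$ by a factor of roughly $1+\langle j\rangle^{2\nu-2\beta}\int|r_d|^2$. Each frequency at which the violation must be small thus penalizes models with a large $r_d$. The total penalty is unbounded exactly when $\sum_j\langle j\rangle^{2\nu-2\beta}$ diverges, that is, when $\beta\le\nu+k/2$.

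It matters that $h$ is a product of two mechanisms. If $h$ were simply an independent copy of $\gamma$, then $h-\gamma$ would be independent of $\Delta=h+\gamma$. No restriction on $\Delta$ could make both terms small, although they would have to cancel at every covariate value.

## 4 The Size of the Remaining Bias

Define $\delta(\varepsilon)$ by the following table.

| Smoothness of confounding | $\delta(\varepsilon)$ |
|---|---|
| $\beta\le\nu/2$ | $\varepsilon$ |
| $\nu/2<\beta<\nu+k/2$ | $\varepsilon^{\frac{2\beta(k+2\nu-2\beta)}{\nu(2\beta+k)}}$ |
| $\beta=\nu+k/2$ | $(\log(1/\varepsilon))^{-\frac{2\beta}{2\beta+k}}$ |
| $\beta>\nu+k/2$ | $1$ |

Theorem 2 shows that this is the exact order of the bias for a randomly drawn subject. It is proved in Appendix A.3.

**Theorem 2.** *Let Assumptions 1–3 hold with $\beta_a=\beta_b=\beta$, and draw $(Z,X)$ from the population independently of $(a,b,\gamma)$. For every $t>0$ there is $K<\infty$ such that, for all sufficiently small $\varepsilon$,*
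$$\Pr\Big(\delta(\varepsilon)/K\le|B(Z,X)|\le K\delta(\varepsilon)\ \Big|\ \theta\le\varepsilon^2\Big)\ge1-t .$$
*If moreover $\beta\ge\nu$, there is a constant $C$ such that $|\bar B|\le E|B(Z,X)|\le C\delta(\varepsilon)$ with conditional probability tending to one.*

The first row of the table includes an instrument known to be valid. In that range, testing the two conditions jointly costs nothing in rate.

When all mechanisms are equally smooth, $\beta=\nu$, the order is $\varepsilon^{2k/(2\beta+k)}$. With one covariate and $\beta=3/2$, for instance, the bias is of order $\sqrt\varepsilon$. Additional continuous covariates raise both this exponent and the threshold.

## 5 Testing Based on Other Criteria

HK also test whether the violation is zero on average, overall or within subgroups, and aggregate the subgroup averages by an $l_p$-norm. For given subgroups, a bound on such a criterion restricts $\Delta$ to a symmetric convex set. Call a set $\mathcal K$ of pairs of continuous functions *admissible* if it is closed in the supremum norm and convex, with $\mathcal K=-\mathcal K$ and $\Pi(\Delta\in\mathcal K)>0$. Theorem 3, proved in Appendix A.4, gives a lower bound that is uniform over such sets.

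**Theorem 3.** *Let Assumptions 1–3 hold with $\nu<\infty$. Then*
$$\lim_{t\downarrow0}\ \sup_{\mathcal K}\ \Pi\big(|\bar B|\le t\ \big|\ \Delta\in\mathcal K\big)=0$$
*in each of the following cases:*

*(a) $\beta>\nu+k/2$, and the supremum is over all admissible sets;*

*(b) $\beta$ is arbitrary, and the supremum is over the admissible sets that depend on $\Delta$ only through a fixed finite list of continuous linear functionals.*

By part (a), replacing the mean square by the supremum norm or by any collection of subgroup averages cannot move the threshold upward. Part (b) covers HK's average violation and their subgroup violations for a fixed partition. However tightly these are bounded, a bias remains, including in settings where the squared-difference criterion removes it.

## 6 Conclusion

We examined the argument that confounding and a direct effect are unlikely to cancel at every covariate value. Under Assumptions 1–3, a small mean squared violation implies approximate identification exactly when $\beta\le\nu+k/2$. Beyond this threshold, no symmetric convex criterion restores the implication.

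The results are averages under a prior with independent mechanisms, so they do not conflict with the known worst-case impossibility results. Like HK's identification theorems, they concern the population violation, and we have not conditioned on acceptance by a finite-sample test. The rates in Theorem 2 are sharp for the conditional bias. Averaging over covariates may make the bias of the ATE smaller still.

## Appendix A: Proofs of Results

Throughout, $\varepsilon$ is small. The positive constants $c$ and $C$ do not depend on $\varepsilon$ and may change from line to line. Integrals are over $[0,1]^k$ unless stated otherwise, $\|\cdot\|_2$ is the Lebesgue $L^2$-norm, and $\hat f_j$ are Fourier coefficients. For a pair $f=(f_0,f_1)$, put $\|f\|^2=E[f_D(X)^2]$. By Assumption 2 this is a fixed Hilbert norm equivalent to $\|\cdot\|_2$, and $\theta=\|\gamma+h\|^2$.

Let $\Pi_0$ be the Gaussian prior without truncation, $E_0$ its expectation, $\mathcal T$ the truncation event, and $\Omega=\{\theta\le\varepsilon^2\}$. Then $\Pi(\cdot\mid\Omega)=\Pi_0(\cdot\mid\Omega\cap\mathcal T)$.

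We use the following facts. In the first three, $W$ is a centered Gaussian vector and $\mathcal K,\mathcal K'$ are closed symmetric convex sets.

- **(G1)** The law of $W$ is log-concave, and $\Pr(W+f\in\mathcal K)\le\Pr(W\in\mathcal K)$ for all $f$ (Anderson's inequality).
- **(G2)** If $f$ has finite Cameron–Martin norm $|f|_H$, the law of $W+f$ has density $\exp(L-|f|_H^2/2)$ relative to that of $W$, where $L$ is linear with variance $|f|_H^2$. Hence $\Pr(W+f\in\mathcal K)\ge e^{-|f|_H^2/2}\Pr(W\in\mathcal K)$.
- **(G3)** $\Pr(W\in\mathcal K\cap\mathcal K')\ge\Pr(W\in\mathcal K)\Pr(W\in\mathcal K')$.
- **(G4)** For independent standard normal $\zeta_i$ and $\alpha>1$, $-\log\Pr(\sum_ii^{-\alpha}\zeta_i^2\le y^2)\asymp y^{-2/(\alpha-1)}$ as $y\downarrow0$.

See Bogachev (1998) for (G1) and (G2), Royen (2014) for (G3), and Dunker, Lifshits and Linde (1998) for (G4). For $W=\gamma$, we have $|f|_H^2\asymp\sum_{d,j}\langle j\rangle^{2\nu+k}|\hat f_{d,j}|^2$.

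For $\nu<\infty$, define
$$N=\lceil\varepsilon^{-1/\nu}\rceil,\qquad w_j=\min(\langle j\rangle,N)^{2\nu+k},\qquad q(f)=\sum_jw_j|\hat f_j|^2,\qquad\Lambda=\sum_j\langle j\rangle^{-2\beta-k}w_j .$$
For a pair, $q$ is summed over both components. The order of $\Lambda$ is $N^{k+2\nu-2\beta}$, $\log N$ or $1$, according as $\beta$ is below, at or above $\nu+k/2$. Set
$$m=\lceil\varepsilon^{-1/(2\beta)}\rceil\quad\text{if }\beta\le\nu/2,\qquad m=\lceil\Lambda^{1/(2\beta+k)}\rceil\quad\text{if }\beta>\nu/2 .$$
Then $\delta(\varepsilon)\asymp m^{-2\beta}$. Moreover, $m\to\infty$ if $\beta\le\nu+k/2$, and $m=o(N)$ if $\beta>\nu/2$.

### A.1 Auxiliary results

The first lemma bounds the probability that the direct effect cancels a given function.

**Lemma 1.** *Let $\nu<\infty$ and $F(f)=\Pi_0(\|\gamma+f\|\le\varepsilon)/\Pi_0(\|\gamma\|\le\varepsilon)$. Then $F(f)\le Ce^{-cq(f)}$ for all square-integrable pairs $f$. If $q(f)\le cN^k$, then also $F(f)\ge ce^{-Cq(f)}$.*

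*Proof.* Let $\Gamma$ be the covariance operator of $\gamma$ for the inner product $(\cdot,\cdot)$ of $\|\cdot\|$. By equivalence of norms, its eigenvalues satisfy $\kappa_i\asymp i^{-1-2\nu/k}$. The function $G(y)=\log\Pi_0(\|\gamma\|\le y)$ is concave by (G1), and $-G(y)\asymp y^{-k/\nu}$ by (G4). Comparison with the chords over $[y/2,y]$ and $[y,Cy]$, for a large $C$, shows that its right derivative satisfies $G'(y)\asymp y^{-1-k/\nu}$. Put
$$\lambda=\varepsilon/G'(\varepsilon)\asymp\varepsilon^2N^{-k}\asymp N^{-2\nu-k}.$$

*Upper bound.* Let $S=\|\gamma+f\|^2/(2\lambda)$ and $J(f)=E_0e^{-S}$. Gaussian integration gives $J(f)=J(0)\exp\{-\tfrac12(f,(\lambda+\Gamma)^{-1}f)\}$, and
$$(f,(\lambda+\Gamma)^{-1}f)=\min_{f=f^{(1)}+f^{(2)}}\big\{|f^{(1)}|_H^2+\|f^{(2)}\|^2/\lambda\big\}\asymp q(f).$$
Under the law tilted by $e^{-S}/J(f)$, the coordinates of $\gamma+f$ in the eigenbasis of $\Gamma$ are independent normal variables with variances $\lambda\kappa_i/(\lambda+\kappa_i)$. These variances are at least $c\lambda$ for $i\le N^k$. Whatever the means, the characteristic function of $S$ at $t$ therefore has modulus at most $(1+ct^2)^{-N^k/4}$. By Fourier inversion, the tilted density of $S$ is at most $CN^{-k/2}$. Undoing the tilt gives
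$$\Pi_0(\|\gamma+f\|\le\varepsilon)\le CN^{-k/2}e^{\varepsilon^2/(2\lambda)}J(0)e^{-cq(f)}.$$
By concavity, $G(y)\le G(\varepsilon)+\varepsilon(y-\varepsilon)/\lambda$. Hence
$$J(0)=\int_0^\infty\frac y\lambda e^{G(y)-y^2/(2\lambda)}dy\le e^{G(\varepsilon)-\varepsilon^2/(2\lambda)}\int_0^\infty\frac y\lambda e^{-(y-\varepsilon)^2/(2\lambda)}dy\le CN^{k/2}e^{G(\varepsilon)-\varepsilon^2/(2\lambda)}.$$
The last two displays prove the upper bound.

*Lower bound.* Let $f^{(1)}$ collect the frequencies of $f$ with $\langle j\rangle\le N$, and let $f^{(2)}=f-f^{(1)}$. Then $\tau=|f^{(1)}|_H\le C\sqrt{q(f)}$ and $\|f^{(2)}\|^2\le C\varepsilon^2N^{-k}q(f)\le\varepsilon^2/2$. Put $y=(\varepsilon^2-\|f^{(2)}\|^2)^{1/2}$. By (G2),
$$\Pi_0(\|\gamma+f\|\le\varepsilon)=E_0\big[e^{L-\tau^2/2}\,1\{\|\gamma+f^{(2)}\|\le\varepsilon\}\big].$$
Restrict the expectation to the event $\{\|\gamma\|\le y,\ |L|\le\tau,\ (\gamma,f^{(2)})\le0\}$, on which the indicator equals one. By symmetry and (G3), this event has probability at least $ce^{G(y)}$. Thus $F(f)\ge c\exp\{-\tau-\tau^2/2+G(y)-G(\varepsilon)\}$. Finally,
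$$G(\varepsilon)-G(y)\le G'(\varepsilon/2)\,\|f^{(2)}\|^2/\varepsilon\le Cq(f).\qquad\blacksquare$$

The second lemma shows that multiplying a Gaussian field by a function cannot suppress its high frequencies unless that function is small. No smoothness of the multiplier is required. Let $P_A$ be the projection on the frequencies in $A\subset\mathbb Z^k$. Put $I_n=\{j:|j|_\infty\le n\}$ and $H_n=I-P_{I_n}$.

**Lemma 2.** *Let $\xi$ be a Gaussian field of smoothness $\beta$, let $\psi\in L^2$, and let $f$ be bounded and measurable.*

*(i) For all integers $n\ge1$ and all $t>0$,*
$$E_0\exp\{-t\|H_n(\psi+f\xi)\|_2^2\}\le\exp\Big\{-cn^k\int\log(1+ct\,n^{-2\beta-k}f^2)\Big\}.$$

*(ii) Suppose $\beta=\nu+k/2$, $c_0>0$ and $\|f\|_\infty\le C_0$. Then, for a constant $c$ that depends on $c_0$ and $C_0$ but not on $f$ or $\psi$,*
$$E_0\exp\{-c_0q(\psi+f\xi)\}\le\exp\{-c\|f\|_2^2\log N\}.$$

*Proof.* If a Gaussian vector $W$ has covariance $TT^*$ and any mean, then the expectation of $e^{-t\|W\|_2^2}$ is at most $\det(I+2tTT^*)^{-1/2}$. It thus suffices to bound determinants from below, and we may do so in complex $L^2$. Let $\Sigma$ be the covariance of $\xi$, and let $M_f$ denote multiplication by $f$.

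(i) Let $\mathcal D=\det(I+2tH_nM_f\Sigma M_fH_n)$, $\ell=(2n+1,0,\dots,0)$ and $P=P_{I_n}$. For both $A=I_n$ and $A=I_n+\ell$, we have $2t\Sigma\succeq vP_A$ with $v=ctn^{-2\beta-k}$. Hence $\mathcal D\ge\det(I+vP_AM_fH_nM_fP_A)$.

Multiplication by $e^{2\pi i\ell'x}$ commutes with $M_f$ and shifts frequencies. So $\mathcal D\ge\det(I+vT_i)$ for each of
$$T_1=PM_f(I-P_{I_n})M_fP,\qquad T_2=PM_f(I-P_{I_n-\ell})M_fP .$$
The sets $I_n$ and $I_n-\ell$ are disjoint, so $T_1+T_2\succeq PM_{f^2}P$. As $T_1$ and $T_2$ are positive semidefinite,
$$\mathcal D^2\ge\det(I+vT_1)\det(I+vT_2)\ge\det(I+vT_1+vT_2)\ge\det(I+vPM_{f^2}P).$$
The last step is the convexity argument of Berezin (1972). Let $\phi_i$ be an orthonormal eigenbasis of $PM_{f^2}P$ in the range of $P$. Then $\sum_i|\phi_i|^2\equiv(2n+1)^k$, and Jensen's inequality gives
$$2\log\mathcal D\ge\sum_i\log\Big(1+v\int f^2|\phi_i|^2\Big)\ge(2n+1)^k\int\log(1+vf^2).$$

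(ii) Let $Q$ multiply frequency $j$ by $w_j=\min(\langle j\rangle,N)^{2\beta}$, and let $T=Q^{1/2}M_f\Sigma^{1/2}$. Suppose exactly $\ell$ singular values of $T$ exceed one, and let $\tilde T$ be the corresponding part of its singular value decomposition. With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm,
$$\log\det(I+2c_0TT^*)\ge c\big(\ell+\|T-\tilde T\|_{HS}^2\big).$$
For $n\in\{1,4,16,\dots\}$ with $n\le N$, put $A_n=I_{4n}\setminus I_n$ and $V_n=H_nM_fP_{A_n}$. The operator norm of $V_n$ is at most $C_0$, and
$$\|V_n\|_{HS}^2=\sum_i|\hat f_i|^2\,\#\{j\in A_n:i+j\notin I_n\}\ge(|I_{4n}|-2|I_n|)\|f\|_2^2\ge n^k\|f\|_2^2 .$$
We can write $V_n=(H_nQ^{-1/2})\,TP_{A_n}\,(\Sigma^{-1/2}P_{A_n})$. The outer factors have norms at most $n^{-\beta}$ and $Cn^{\beta+k/2}$. Subtracting an operator of rank at most $\ell$ from $V_n$ lowers its squared Hilbert–Schmidt norm by at most $\ell C_0^2$. Therefore
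$$\|(T-\tilde T)P_{A_n}\|_{HS}^2\ge cn^{-k}\big(n^k\|f\|_2^2-\ell C_0^2\big).$$
The sets $A_n$ are disjoint and $\sum_nn^{-k}$ is bounded. Summing gives $\|T-\tilde T\|_{HS}^2+C\ell\ge c\|f\|_2^2\log N$, which proves (ii). $\blacksquare$

The third lemma combines these bounds to describe the conditional law of $(a,b)$.

**Lemma 3.** *(i) The law of $(a,b)$ under $\Pi(\cdot\mid\Omega)$ has density at most $e^{Cm^k}$ relative to its law under $\Pi_0$.*

*(ii) Let $\beta\le\nu+k/2$. If $\beta_b=\beta$, then $\int\log(1+m^{2\beta}|a|^2)\le C$ with conditional probability tending to one. If in addition $\beta\ge\nu$, the same holds for $\int m^{2\beta}|a|^2$. Both statements remain true with $a$ and $b$ interchanged.*

*Proof.* Put $R=\Pi_0(\|\gamma\|\le\varepsilon)$ if $\beta>\nu/2$, and $R=1$ otherwise.

*Step 1.* We show that
$$\Pi_0(\Omega\cap\mathcal T)\ge Re^{-Cm^k}.\tag{A.1}$$
Let $\mathcal E$ be the event that, in every component of $a$ and $b$, all coefficients with $\langle j\rangle\le m$ are at most $m^{-\beta-k/2}$ in absolute value. Each restriction has probability at least $c(\langle j\rangle/m)^{\beta+k/2}$. Since $\sum_{\langle j\rangle\le m}\log(m/\langle j\rangle)\le Cm^k$, we get $\Pi_0(\mathcal E)\ge e^{-Cm^k}$.

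Given $\mathcal E$, the coefficients remain independent and symmetric. Their variances are even in $j$ and at most $Cv_j$, where $v_j=\max(\langle j\rangle,m)^{-2\beta-k}$ and $\sum_jv_j\le Cm^{-2\beta}$.

By (2.1), $h_d$ is a finite sum of terms $\varphi\xi\xi'$, with $\varphi$ smooth, $\xi$ a component of $a$ and $\xi'$ a component of $b$. Hence $E_0[\|h\|^2\mid\mathcal E]\le Cm^{-4\beta}$. For $\nu<\infty$, the bound $w_{i+j}\le C\langle i\rangle^{2\nu+k}w_j$ and Young's inequality give $q(\varphi f)\le Cq(f)$. Using also $w_{i+j}\le C(w_i+w_j)$, we obtain
$$E_0[q(h)\mid\mathcal E]\le C\sum_{i,j}v_iv_jw_{i+j}\le Cm^{-2\beta}\Lambda.\tag{A.2}$$
By (G3), $\Pi_0(\mathcal T\mid\mathcal E)\ge\Pi_0(\mathcal T)>0$.

If $\beta>\nu/2$, the right side of (A.2) is at most $Cm^k$. By Markov's inequality, $\mathcal T\cap\{q(h)\le Cm^k\}$ has probability at least $e^{-Cm^k}$. Since $m=o(N)$, the lower bound in Lemma 1 gives (A.1).

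If $\beta\le\nu/2$, use the construction with a large constant multiple of $m$ in place of $m$. Then $\mathcal T\cap\{\|h\|\le\varepsilon/2\}$ has probability at least $e^{-Cm^k}$. The independent event $\{\|\gamma\|\le\varepsilon/2\}$ satisfies the same bound, by (G4) and $\varepsilon^{-k/\nu}\le m^k$, or trivially if $\nu=\infty$. This proves (A.1).

By (G1), $\Pi_0(\Omega\mid a,b)\le R$. Together with (A.1), this gives (i).

*Step 2.* If $\beta_b=\beta$, take $\xi=b_{d,i}$ and $f=r_{d,i}$ for any $d$ and $i$. If $\beta_a=\beta$, take $\xi=a_{1,i}$, with $f=b_{1,i}/p_1$ for $d=1$ and $f=-b_{0,i}/(1-p_1)$ for $d=0$. Let $\mathcal F$ be generated by the components of $(a,b)$ other than $\xi$. In each case $h_d=\psi+f\xi$, where $\psi$ and $f$ are $\mathcal F$-measurable, and $\mathcal T$ implies $\|f\|_\infty\le C_0$ for a constant $C_0$. We claim that, whenever $\|f\|_\infty\le C_0$,
$$\Pi_0(\Omega\mid\mathcal F)\le R\exp\{Cm^k-cm^k\Psi(f)\},\qquad\Psi(f)=\int\log(1+m^{2\beta}f^2).\tag{A.3}$$
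We use $\log(1+\alpha y)\ge\alpha\log(1+y)$ for $0\le\alpha\le1$ and $y\ge0$.

- *Case $\beta\le\nu/2$.* With $t=m^k/\varepsilon^2$, we have $1_\Omega\le\exp\{Cm^k-t\|H_m\Delta_d\|_2^2\}$. Condition also on $\gamma$, absorb $\gamma_d$ into $\psi$, and apply Lemma 2(i) with $n=m$. Since $tm^{-2\beta-k}\asymp m^{2\beta}$, (A.3) follows.
- *Case $\nu/2<\beta<\nu+k/2$.* Lemma 1 gives $\Pi_0(\Omega\mid a,b)\le CRe^{-cq(h_d)}$, and $q(h_d)\ge N^{2\nu+k}\|H_Nh_d\|_2^2$. Lemma 2(i) with $n=N$ bounds $\Pi_0(\Omega\mid\mathcal F)$ by $CR\exp\{-cN^k\int\log(1+cN^{2\nu-2\beta}f^2)\}$. Since $N^{2\nu-2\beta}\asymp(m/N)^km^{2\beta}$, (A.3) follows. If $\beta\ge\nu$, the argument of the logarithm is bounded, so (A.3) holds with $\int m^{2\beta}f^2$ in place of $\Psi(f)$.
- *Case $\beta=\nu+k/2$.* Here $\log N\asymp m^{2\beta+k}$. Lemmas 1 and 2(ii) give (A.3) with the larger quantity $\int m^{2\beta}f^2$ in place of $\Psi(f)$.

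By (A.1) and (A.3), $\Pi(\Psi(f)>K\mid\Omega)\le e^{(C-cK)m^k}$, which tends to zero for a large constant $K$. The same holds for $\int m^{2\beta}f^2$ if $\beta\ge\nu$.

The map from $(a_0,a_1)$ to $(r_0,r_1)$ in (2.1) has, in each coordinate, determinant $\pm(p_1-p_0)/\{p_0p_1(1-p_0)(1-p_1)\}$. By Assumption 2, $|a|\le C(|r_0|+|r_1|)$ pointwise. For the second choice of $f$, we have $|b_{d,i}|\le|f|$. Summing over $d$ and $i$ proves (ii). $\blacksquare$

### A.2 Proof of Theorem 1

(a) Here $m\to\infty$. By Lemma 3(ii), at least one of $a$ and $b$ tends to zero in Lebesgue measure, in conditional probability. Both are uniformly bounded, so $\int|a|^2|b|^2\to0$ in conditional probability. By (2.1) and (2.2), the same holds for $\|h\|$ and $E|B(Z,X)|$. It also holds for $\|\gamma\|$, since $\|\gamma\|\le\varepsilon+\|h\|$ on $\Omega$. Finally,
$$E[Y(d)\mid Z,X]-E[Y(d)\mid X]=\gamma_d\,(Z-E[Z\mid X]),$$
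$$E[Y(d)\mid D,X]-E[Y(d)\mid X]=\gamma_d\,(E[Z\mid D,X]-E[Z\mid X])+b_d'E[U\mid D,X].$$
Since $|E[U\mid D,X]|\le C|a(X)|$, we obtain $\rho\le C\|\gamma\|^2+C\int|a|^2|b|^2$, which tends to zero.

(b) Apply Theorem 3(a), proved independently below, to $\mathcal K=\{f:\|f\|\le\varepsilon\}$. These sets are admissible by (A.1). $\blacksquare$

### A.3 Proof of Theorem 2

*Upper bounds.* If $\beta>\nu+k/2$, they follow from the boundedness of $B$. Otherwise, Lemma 3(ii) applies to both $a$ and $b$. With conditional probability tending to one, the set where $\max(|a|,|b|)>Km^{-\beta}$ has measure at most $C/\log(1+K^2)$. Off this set, $|B|\le CK^2m^{-2\beta}$. As $X$ has a bounded density, the first upper bound follows on taking $K$ large. If $\beta\ge\nu$, the second part of Lemma 3(ii) gives $E|B(Z,X)|\le C\|a\|_2\|b\|_2\le Cm^{-2\beta}$.

*Lower bound.* Let $\xi$ be a Gaussian field of smoothness $\beta$ and $\psi$ a fixed measurable function. Let $A=\{x:|\xi(x)-\psi(x)|\le\eta m^{-\beta}\}$ and $n=(2m+1)^k$. We first show that, for $0<t<1$ and small $\eta$,
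$$\Pi_0(\operatorname{Leb}A\ge t)\le(2/t)\,2^n(C\eta)^{tn/2}.\tag{A.4}$$
In law, $\xi$ is the sum of $cm^{-\beta-k/2}\sum_{j\in I_m}\zeta_je_j$, with independent standard normal $\zeta_j$, and an independent Gaussian remainder. On any translate of the $n$-point periodic grid with spacing $1/(2m+1)$, the first summand takes independent normal values with standard deviation at least $cm^{-\beta}$. Conditioning on the remainder, the probability that at least $tn/2$ grid points lie in $A$ is at most $2^n(C\eta)^{tn/2}$. If $\operatorname{Leb}A\ge t$, this happens for at least a fraction $t/2$ of all translates. Markov's inequality proves (A.4).

Now fix $z$ and put $\tilde b=b_{1,1}/p_z+b_{0,1}/(1-p_z)$. Then $|\tilde b|\ge|b_{1,1}-\psi_1|$, where $\psi_1=-p_zb_{0,1}/(1-p_z)$. Where $\tilde b\neq0$, (2.2) can be written as $B(z,\cdot)=\tilde b\,(a_{z,1}-\psi_2)$, with $\psi_2$ not involving $a_{z,1}$. Set $\psi_2=0$ elsewhere.

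Apply (A.4) to $(b_{1,1},\psi_1)$ and to $(a_{z,1},\psi_2)$, each time conditioning on the other fields. By Lemma 3(i),
$$\Pi\big(\operatorname{Leb}\{x:|B(z,x)|\le\eta^2m^{-2\beta}\}\ge2t\ \big|\ \Omega\big)\le(4/t)\,e^{Cm^k}2^n(C\eta)^{tn/2}.$$
For a sufficiently small $\eta=\eta(t)$, the right side is at most $t$ for all $m\ge1$. Since $t$ is arbitrary, $Z$ is binary and $X$ has a bounded density, the lower bound follows. $\blacksquare$

### A.4 Proof of Theorem 3

In case (a), repeat the calculation (A.2) without conditioning and with weights $\langle j\rangle^{2\nu+k}$. It gives
$$E_0|h|_H^2\le C\sum_j\langle j\rangle^{2\nu-2\beta}<\infty .$$
Put $h^*=h$. In case (b), trigonometric polynomials are dense in the continuous functions. We can therefore choose a pair $h^*$ of such polynomials, linearly in $h$, on which the listed functionals agree with their values at $h$.

In both cases $|h^*|_H<\infty$ almost surely, and $h^*$ does not depend on $\mathcal K$. By (G1) and (G2),
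$$e^{-|h^*|_H^2/2}\,\Pi(\gamma\in\mathcal K)\le\Pi(\Delta\in\mathcal K\mid a,b)\le\Pi(\gamma\in\mathcal K).$$
Given $\Delta\in\mathcal K$, the law of $(a,b)$ thus has density at most $C=(\int e^{-|h^*|_H^2/2}d\Pi)^{-1}<\infty$ relative to the prior. Hence $\Pi(|\bar B|\le t\mid\Delta\in\mathcal K)\le C\,\Pi(|\bar B|\le t)$, uniformly in $\mathcal K$.

It remains to show that $\Pi(\bar B=0)=0$. Under $\Pi_0$ and given $a$, the variable $\bar B$ is normal. Its variance is positive unless $\sum_z\Pr(Z=z\mid X)\,a_z(X)/p_z(X)$ vanishes almost everywhere, which has probability zero. So $\Pi_0(\bar B=0)=0$, and $\Pi$ is absolutely continuous with respect to $\Pi_0$. $\blacksquare$
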